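# $\varepsilon$-Enlargements of bounded monotone operators: exact oracle complexity in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a maximal monotone operator on $\ell^2$, defined everywhere, bounded by $M$, and with a zero of norm at most $D$. We consider an oracle that reveals all the enlargements $T^\varepsilon$, $\varepsilon\ge0$, near each query point. After $k$ calls, the best worst-case bound for the gap function over the ball of radius $D$ is exactly $MD/\sqrt{4k+1}$, with or without randomization. Evaluations of $T$ alone give $MD/\sqrt{k+1}$, so the enlargements save a factor of four in the number of calls, and no more. Up to any prescribed relative loss, the lower bound persists in dimension polynomial in $k$ for methods whose points stay in a given ball. We also give operators on $\mathbb R^3$, uniformly bounded on the ball, for which the $\varepsilon$-descent scheme of Burachik, Sagastizábal and Svaiter is no faster than $k^{-1/4}$.

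**Keywords:** maximal monotone operators, $\varepsilon$-enlargement, Fitzpatrick function, $\varepsilon$-descent, lower complexity bounds.

**AMS Subject Classification:** Primary: 90C60; Secondary: 47H05, 65K15, 90C33.

## 1 Introduction and motivation

A continuous convex function $f$ on a Hilbert space $H$ can be recovered, up to a constant, from its $\varepsilon$-subdifferentials at a single point $x$:
$$f(y)-f(x)=\sup\{\langle u,y-x\rangle-\varepsilon:\ \varepsilon\ge0,\ u\in\partial_\varepsilon f(x)\}.\tag{1}$$
Methods of $\varepsilon$-descent draw on this global information, see [HUL93, Chapters XI and XIII]. For monotone operators, the corresponding sets come from [BIS97].

**Definition 1.1** *Let $T$ be maximal monotone on $H$, with graph $G(T)$. For $\varepsilon\ge0$, its $\varepsilon$-enlargement is*
$$T^\varepsilon(x):=\{u\in H:\ \langle v-u,y-x\rangle\ge-\varepsilon\ \text{ for all }(y,v)\in G(T)\}.\qquad\square$$

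Burachik, Sagastizábal and Svaiter [BSS99] proved a transportation formula, a Brøndsted–Rockafellar theorem and a Lipschitz estimate for $T^\varepsilon$. On this basis they built a conceptual algorithm, called (CAS), which solves $0\in T(x)$ in $\mathbb R^N$ assuming that the whole sets $T^\varepsilon(x)$ are available. They proved its convergence, without a rate. We ask how fast any algorithm can be under such an assumption.

Fix $M,D>0$ and let $B$ be the closed ball of radius $D$ centered at $0$. We denote by $\mathcal M(M,D)$ the class of maximal monotone operators that have domain $H$, have all their values bounded in norm by $M$, and have a zero in $B$. Accuracy is measured by the usual restricted gap function [Nes07],
$$\operatorname{gap}(x):=\sup\{\langle v,x-y\rangle:\ y\in B,\ v\in T(y)\}\ \ge 0 .$$

We compare two oracles. At a point $x$, the *ordinary oracle* reveals $T$ near $x$. The *enlargement oracle* reveals every $T^\varepsilon$, $\varepsilon\ge0$, near $x$. Let $E_k^{\rm ord}$ and $E_k^{\rm enl}$ be the best bounds on the expected gap that can be guaranteed over $\mathcal M(M,D)$ with $k$ calls. For $H=\ell^2$ and $k\ge 1$, we prove that
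$$E_k^{\rm enl}=\frac{MD}{\sqrt{4k+1}}=E_{4k}^{\rm ord}.\tag{2}$$
Thus, in the worst case, one call to the enlargement oracle is worth exactly four ordinary calls. The main part of (2) is the lower bound on $E_k^{\rm enl}$. We also prove a version of it for the stopping rule "$u\in T^\varepsilon(x)$ with $\|u\|$ and $\varepsilon$ small" of [MS10]. Both versions extend to $\mathbb R^N$, for large $N$ and methods confined to a ball.

The value $E_k^{\rm ord}=MD/\sqrt{k+1}$ is essentially classical. See [Bru77] and [NY83] for the averaging method, and [NY83] and [DT16] for the lower bound in convex minimization. That lower bound says nothing about enlargements. Its hard functions are translates of sublinear functions, for which $(\partial f)^\varepsilon=\partial_\varepsilon f$ [BBBRW07]. By (1), one enlargement call solves them.

The closest earlier results we know come from affine skew operators, for which $T^\varepsilon=T$ ([BI06], [Sva10]). These operators underlie the lower bounds of order $1/k$ for bilinear problems ([Nem92], [OX21]). They cannot give more, because an affine operator bounded by $M$ on $B$ has Lipschitz constant at most $M/D$, and the method of [Nem04] then attains the order $MD/k$.

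The difficulty is that $T^\varepsilon(x)$ depends on the whole graph of $T$, including its zeros. Operators that agree near $x$ will usually have different enlargements at $x$. We construct a chain of bounded operators in which consecutive members have *exactly* the same enlargements, for every $\varepsilon$, at all points where two specified coordinates are small.

Section 2 contains this construction. In § 3.1 we give an algorithm attaining (2) and compare it with (CAS). The lower bounds and the proof of (2) are in § 3.2, and § 4 discusses their scope.

## 2 Operators with common enlargements

In this section $H$ is $\ell^2$ or $\mathbb R^N$, with canonical basis $\{e_i\}$. We use the following notation.

- Inequalities between vectors are coordinatewise. We write $z=z^+-z^-$ for the decomposition into positive and negative parts.
- $C:=\{v\in H: v\ge0,\ \|v\|\le1\}$. Its normal cone operator is $N_C$, and the projection onto it is $P_C$.
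- For a maximal monotone $T$,
$$\varphi_T(x,u):=\sup\{\langle v-u,x-y\rangle:(y,v)\in G(T)\}\ \ge0 .$$
Thus $u\in T^\varepsilon(x)$ if and only if $\varphi_T(x,u)\le\varepsilon$.

We use three standard facts, all of which can be found in [BC17].

- A monotone $S$ is maximal if $I+S$ is onto (Minty).
- The sum of two maximal monotone operators is maximal if one of them has domain $H$ (Rockafellar).
- A maximal monotone operator with bounded domain is onto.

### 2.1 The construction

Fix $k\ge1$ and put $n:=k+1$, with $n\le\dim H$. Take $\eta\in(0,1/n)$ and put $c:=1-k\eta$. For $z\in H$, let $b_s(z):=(z_s^--\eta)^+$ and
$$\begin{aligned}
a_1(z)&:=(1-\|z^+\|)^+,\\
a_{s+1}(z)&:=b_s(z)\qquad(1\le s\le k-1),\\
a_n(z)&:=\Big(c-\sqrt{(c-b_k(z))^2+(z_n^-)^2}\,\Big)^+ .
\end{aligned}$$
Since $c-|c-b_k|\le b_k$, we have
$$0\le a_{s+1}(z)\le b_s(z)\le z_s^-\qquad(1\le s\le k).\tag{3}$$
For $1\le t\le n$, define a map $\Phi_t$ and operators $S_t$, $T_t$ by
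$$\Phi_t(z):=\sum_{s=1}^ta_s(z)e_s,\qquad G(S_t):=\{(z+\Phi_t(z),\,z-\Phi_t(z)):z\in H\},\qquad T_t:=(S_t+N_C)^{-1}.$$

A shift fed by a term $1-\|z\|$ goes back to Kakutani [Kak43]. Shifts also serve as worst-case nonexpansive maps in [PR22], and small offsets such as $\eta$ are used to hide coordinates in [Nem94]. What hides the enlargements here is the separate treatment of $z^+$ and $z^-$, together with the restriction of the range to $C$. The special form of $a_n$ serves only to make the final constant exact.

**Lemma 2.1** *Each $T_t$ is maximal monotone, with domain $H$ and range $C$.*

**Proof.** Let $\Delta$ denote the difference between the values at two points. We have

- $|\Delta a_1|\le\|\Delta z^+\|$,
- $|\Delta a_{s+1}|\le|\Delta z_s^-|$ for $s<k$,
- $|\Delta a_n|^2\le|\Delta z_k^-|^2+|\Delta z_n^-|^2$.

Since $\langle\Delta z^+,\Delta z^-\rangle\le0$, it follows that
$$\|\Delta\Phi_t\|^2\le\|\Delta z^+\|^2+\|\Delta z^-\|^2\le\|\Delta z\|^2 .$$
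Hence $\langle\Delta z+\Delta\Phi_t,\Delta z-\Delta\Phi_t\rangle\ge0$, and $S_t$ is monotone. The range of $I+S_t$ contains $2z$ for every $z$, so $S_t$ is maximal.

Given $v\in H$, consider the box
$$\Big\{\sum_{s\le t}\alpha_se_s:\ 0\le\alpha_s\le1+(s-1)\|v\|\Big\}.$$
By (3), the continuous map $\alpha\mapsto\Phi_t(v-\alpha)$ sends it into itself. Brouwer's theorem gives a fixed point $\alpha$, and $z:=v-\alpha$ satisfies $z+\Phi_t(z)=v$. Thus $S_t$ has domain $H$. Consequently $S_t+N_C$ is maximal monotone with the bounded domain $C$, and so it is onto. □

The set $Z_t:=\{z: z+\Phi_t(z)\in C\}$ has a simple description.

**Lemma 2.2** *$Z_t=\{z\in H:\ \|z^+\|\le1,\ z^-\le\Phi_t(z)\}$.*

**Proof.** Put $v:=z+\Phi_t(z)$ and $q:=\Phi_t(z)-z^-$. Since $\Phi_t\ge0$, we have $v\ge0$ if and only if $q\ge0$. In that case $q$ is supported on $\{1,\dots,t\}$, and (3) gives $\|q\|\le\sum_sq_s\le a_1(z)$. From $v=z^++q$ we obtain
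$$\|z^+\|\le\|v\|\le\|z^+\|+a_1(z)=\max\{1,\|z^+\|\}.$$
So $\|v\|\le1$ if and only if $\|z^+\|\le1$. □

### 2.2 Coincidence of the enlargements

The next result is the key to the lower bound.

**Theorem 2.3** *Let $1\le t\le m\le n$, and suppose that $|x_s|\le\eta$ for $t\le s\le m$. Then*
$$T_t^\varepsilon(x)=T_m^\varepsilon(x)\qquad\text{for all }\varepsilon\ge0 .$$

**Proof.** By induction it suffices to compare $T_t$ with $T_{t+1}$, where $t\le k$ and $|x_t|,|x_{t+1}|\le\eta$. In what follows $m\in\{t,t+1\}$. We show that $\varphi_{T_m}(x,u)$ does not depend on $m$.

The graph of $T_m$ consists of the pairs
$$(z-\Phi_m(z)+p,\ v),\qquad z\in Z_m,\quad v=z+\Phi_m(z),\quad p\in N_C(v).$$
The vector $p$ contributes $\langle p,u-v\rangle$ to the expression defining $\varphi_{T_m}(x,u)$. If $u\notin C$, take $v=P_C(u)$ and $p=\lambda(u-v)$ with $\lambda\to\infty$. This gives $\varphi_{T_m}(x,u)=+\infty$ for both values of $m$.

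Now let $u\in C$. Then $p=0$ is optimal, so $\varphi_{T_m}(x,u)=\sup_{Z_m}J_m$, where, writing $\Phi=\Phi_m(z)$,
$$J_m(z):=\|\Phi\|^2-\|z\|^2+\langle z+\Phi,x\rangle+\langle z-\Phi,u\rangle-\langle u,x\rangle.\tag{4}$$
Let $W:=\{z\in Z_t:z_t\ge-\eta\}$. On $W$ we have $a_{t+1}=0$, by (3). Hence $W\subset Z_{t+1}$, and $J_t=J_{t+1}$ on $W$. It remains to find, for each $z\in Z_m$, a point $z'\in W$ with $J_t(z')\ge J_m(z)$.

Put $b:=b_t(z)$ and $\beta:=z_{t+1}^-$. Let $a$ be coordinate $t+1$ of $\Phi_m(z)$, so that $a=0$ if $m=t$. Lemma 2.2 and (3) give
$$0\le\beta\le a\le b.\tag{5}$$
Define $z':=z+be_t+\beta e_{t+1}$. Then
$$(z')^+=z^+,\qquad z'_t=\max\{z_t,-\eta\},\qquad z'_{t+1}=z_{t+1}^+ .$$
Because $t\le k$, the vector $\Phi_t(z)$ depends only on $z^+$ and $z_1,\dots,z_{t-1}$. Therefore $\Phi_t(z')=\Phi_t(z)$, and Lemma 2.2 shows that $z'\in W$.

The expression (4) is a sum over coordinates, and only coordinates $t$ and $t+1$ change. Since $z_t=-\eta-b$ when $b>0$, their increments are respectively
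$$b^2+2\eta b+b(x_t+u_t)\qquad\text{and}\qquad\beta^2-a^2-(a-\beta)x_{t+1}+(a+\beta)u_{t+1}.$$
Adding them, we obtain
$$J_t(z')-J_m(z)=\big[b^2-a^2+\beta^2\big]+\big[2\eta b+bx_t-(a-\beta)x_{t+1}\big]+\big[bu_t+(a+\beta)u_{t+1}\big].$$
The first bracket is nonnegative by (5). The second is nonnegative by (5) and the assumption on $x$. The third is nonnegative because $u\ge0$. □

### 2.3 Exact and approximate zeros

We now check that a point with a small $n$-th coordinate is a poor solution for $T_n$.

**Proposition 2.4** *Let $D=\sqrt{4k+1}$ and $\eta=\theta/(2k+1)$, with $\theta\in(0,1)$. Then $T_1,\dots,T_n\in\mathcal M(1,D)$. Moreover, for $T=T_n$ and every $x$ with $|x_n|\le\eta$:*

*(i) $\operatorname{gap}(x)\ge1-\theta$;*

*(ii) $\varepsilon+2D\|u\|\ge1-\theta$ whenever $u\in T^\varepsilon(x)$.*

**Proof.** For $t\le k$ let $z^t:=-\sum_{s\le t}(1-(s-1)\eta)e_s$. Then $\Phi_t(z^t)=-z^t$. Hence $2z^t$ is a zero of $T_t$, and its norm is at most $2\sqrt k$.

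For $T_n$, direct substitution gives
$$\Phi_n(z^k)=-z^k+ce_n,\qquad\Phi_n\big(z^k-\tfrac c2e_n\big)=-z^k+\tfrac c2e_n .$$
So the point $y^*:=2z^k-ce_n$ satisfies both $ce_n\in T_n(y^*)$ and $0\in T_n(y^*)$. Also $\|y^*\|^2\le4k+1$. With Lemma 2.1, this proves the first assertion. Item (i) follows from
$$\langle ce_n,x-y^*\rangle\ge c(c-\eta)\ge1-(2k+1)\eta=1-\theta .$$

To prove (ii), recall from the proof of Theorem 2.3 that $u\in C$. Put $\mu:=\|u\|\le1$, so that $\langle u,x\rangle\le\mu\|x^+\|$. Testing Definition 1.1 with $(y^*,ce_n)$ gives
$$\varepsilon\ge1-\theta-\mu\|x^+\|-\mu D.\tag{6}$$
If $x^+\ne0$, the unit vector $w:=x^+/\|x^+\|$ satisfies $\Phi_n(w)=0$, so $(w,w)\in G(T_n)$. Testing with this pair and using $\langle u,w\rangle\ge0$ gives
$$\varepsilon\ge(1-\mu)\|x^+\|-1,\tag{7}$$
which also holds trivially if $x^+=0$. Multiply (6) by $1-\mu$ and (7) by $\mu$, and add. The terms in $\|x^+\|$ cancel, and we get $\varepsilon\ge1-\theta-\mu(D+2)$. Since $D>2$, (ii) follows. □

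## 3 Optimal algorithmic patterns

We first make the model precise. The *germ* of a map at $x$ is its equivalence class under agreement on some neighbourhood of $x$.

**Definition 3.1** At a query point $x$, the *ordinary oracle* returns the germ of $T$. The *enlargement oracle* returns the germ of $x'\mapsto(T^\varepsilon(x'))_{\varepsilon\ge0}$.

A *method with $k$ calls* generates $k+1$ points. The first $k$ are queries and the last is the output $\hat x$. Each point is an arbitrary function of a random seed and of the previous answers. For each fixed $T$, the points are assumed measurable in the seed. For either oracle,
$$E_k:=\inf_{\text{methods}}\ \sup_{T\in\mathcal M(M,D)}\mathbb E\operatorname{gap}(\hat x).\qquad\square$$

### 3.1 The algorithm

In this subsection $H$ is any Hilbert space. For $T\in\mathcal M(M,D)$, consider the Fitzpatrick function [Fit88],
$$F(x,u):=\varphi_T(x,u)+\langle x,u\rangle=\sup_{(y,v)\in G(T)}\{\langle v,x-y\rangle+\langle u,y\rangle\}.$$
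Its link with $T^\varepsilon$ is developed in [BS02]. It is convex and lower semicontinuous, and it equals $\langle x,u\rangle$ on $G(T)$. The subdifferential of a convex function is determined locally. Hence one enlargement call at $x$ determines $\partial F(x,u)$ for every $u$.

**Lemma 3.2** *For every $x\in H$ there are $u,v,y\in H$ such that*
$$(v,y)\in\partial F(x,u),\qquad\|v\|\le M,\qquad y\in B,\qquad\langle u,y\rangle=-D\|u\|.\tag{8}$$
*Any such triplet satisfies*
$$\langle v',x+y-2y'\rangle\le\langle v,x-y'\rangle\qquad\text{for all }y'\in B,\ v'\in T(y').\tag{9}$$

**Proof.** Let $r(x):=\inf_u\{F(x,u)+D\|u\|\}$. Taking $y=0$ in the definition of $F$ gives $F(x,u)\ge-M\|x\|$, and $F(x,u)$ is finite for $u\in T(x)$. So the infimum is finite, and it is attained by coercivity and weak lower semicontinuity. The function $r$ is convex. It is $M$-Lipschitz, because $F(x',u)\le F(x,u)+M\|x'-x\|$.

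Take a minimizer $u$ and any $v\in\partial r(x)$. Then $\|v\|\le M$, and $(v,0)$ is a subgradient of $(x',u')\mapsto F(x',u')+D\|u'\|$ at $(x,u)$. The norm is continuous, so the sum rule gives $y$ with $(v,y)\in\partial F(x,u)$ and $-y\in D\,\partial\|\cdot\|(u)$. This is (8).

Now assume (8), put $g:=F(x,u)+D\|u\|$, and take $y'\in B$, $v'\in T(y')$. The definition of $F$ gives
$$\langle v',x-y'\rangle\le F(x,u)-\langle u,y'\rangle\le g .$$
The subgradient inequality gives
$$\langle y',v'\rangle=F(y',v')\ge g+\langle v,y'-x\rangle+\langle y,v'\rangle,$$
that is, $\langle v',y-y'\rangle\le\langle v,x-y'\rangle-g$. Adding the two estimates proves (9). □

The algorithm averages the query points together with the points $y$ of Lemma 3.2.

**Double Averaging Scheme (DAS):**

INITIALIZATION: Given $k\ge1$, set $h:=2D/(M\sqrt{4k+1})$ and $x^1:=0$.

ITERATION, for $t=1,\dots,k$:

Step 1 **(oracle call)** Query $x^t$, and choose $(u^t,v^t,y^t)$ satisfying (8) at $x=x^t$.

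Step 2 **(update)** Set $x^{t+1}:=P_B(x^t-hv^t)$.

OUTPUT:
$$\hat x:=\frac1{4k+1}\Big(x^{k+1}+2\sum_{t=1}^k(x^t+y^t)\Big).\qquad\square$$

Applying nonsmooth minimization methods to a gap function is an old idea, see [LP94]. The gain here comes from (9), where one vector $v^t$ controls the two points $x^t$ and $y^t$ at once. All queries and the output of (DAS) lie in $B$.

**Proposition 3.3** *For every $T\in\mathcal M(M,D)$, the output of (DAS) satisfies $\operatorname{gap}(\hat x)\le MD/\sqrt{4k+1}$.*

**Proof.** Fix $y'\in B$ and $v'\in T(y')$. For the analysis only, perform Step 2 once more, with $v^{k+1}:=v'/2$. Summing the inequalities
$$\|x^{t+1}-y'\|^2\le\|x^t-y'\|^2-2h\langle v^t,x^t-y'\rangle+h^2\|v^t\|^2$$
gives
$$\sum_{t=1}^{k+1}\langle v^t,x^t-y'\rangle\le\frac{D^2}{2h}+\frac h2\sum_{t=1}^{k+1}\|v^t\|^2.\tag{10}$$
By (9), the left side is at least $\frac12(4k+1)\langle v',\hat x-y'\rangle$. Since $\sum_t\|v^t\|^2\le M^2(4k+1)/4$, the right side is at most $\frac12MD\sqrt{4k+1}$. □

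The classical averaging method takes instead $v^t\in T(x^t)$ and $h=D/(M\sqrt{k+1})$, and outputs the mean of $x^1,\dots,x^{k+1}$. Monotonicity and (10), with $v^{k+1}:=v'$, give
$$\operatorname{gap}(\hat x)\le\frac{MD}{\sqrt{k+1}}.\tag{11}$$
This estimate uses the bound $M$ only on $B$.

The scheme (CAS) of [BSS99] can be much slower than (11). It has parameters $\tau,R,\varepsilon_0>0$ and $\sigma\in(0,1)$. From a point $x$ that is not a zero, it proceeds as follows.

- It finds the first $j\ge0$ for which the least-norm element $s$ of $T^{\varepsilon_02^{-j}}(x)$ satisfies $\|s\|>\tau2^{-j}$.
- It finds the first $l\ge0$ for which $y=x-R2^{-l}s$ and a selected $v\in T(y)$ satisfy $\langle v,s\rangle>\sigma\|s\|^2$.
- It moves to $x-\alpha v$, where $\alpha=\langle v,x-y\rangle/\|v\|^2$.

The last move is a projection onto a halfspace containing all the zeros, so it does not increase the distance to any of them.

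**Proposition 3.4** *Fix the parameters of (CAS), and let $D=2$. For all sufficiently large $k$ there is a maximal monotone operator with domain $\mathbb R^3$, bounded by $\sqrt2$ on $B$ and with a zero in $B$, that has the following property. For a suitable selection of $v\in T(y)$, the first $k$ iterates of (CAS) started at $0$ all have gap at least $\frac12(2R^2k)^{-1/4}$.*

**Proof.** Let $\gamma:=(2R^2k)^{-1/4}$. Take $k$ so large that $\gamma\le1/3$ and $R\gamma^2\le\varepsilon_0\min\{1,\gamma/(4\tau)\}$. Let $Q$ be the rotation of $\mathbb R^2$ by $\pi/2$, let $\|z^*\|=1$, and define
$$T(\xi,z):=\partial|\cdot|(\xi)\times\{\gamma Q(z-z^*)\},\qquad(\xi,z)\in\mathbb R\times\mathbb R^2 .$$
This operator has the zero $(0,z^*)$, and $\|v\|^2\le1+9\gamma^2\le2$ on $B$. When $\xi=0$, select the first component $1$.

Write $x=(\xi,z)$ and $d:=z-z^*$. Because $Q$ is skew, Definition 1.1 forces every element of $T^\varepsilon(x)$ to have second component $\gamma Qd$. It also gives $(0,\gamma Qd)\in T^\varepsilon(x)$ whenever $\varepsilon\ge|\xi|$.

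We claim that after $m\le k$ iterations,
$$|\xi|\le R\gamma^2\qquad\text{and}\qquad1-\frac m{2k}\le\|d\|\le1 .$$
The bound $\|d\|\le1$ holds because the distance to $(0,z^*)$ does not increase. The other two hold for $m=0$; assume them for some $m<k$.

Every element of every $T^\varepsilon(x)$ has norm at least $\gamma/2$. Hence either $j=0$ or $\tau2^{-j+1}\ge\gamma/2$. In both cases $\varepsilon_02^{-j}\ge|\xi|$, so $s=(0,\gamma Qd)$. At $y=x-Rs$ we get
$$v=(\pm1,\ \gamma Qd+R\gamma^2d),\qquad\langle v,s\rangle=\|s\|^2 .$$
Thus $l=0$ and $0<\alpha\le R\gamma^2$. The new $|\xi|$ is at most $\max\{|\xi|,\alpha\}$. The new $d$ is $(1-\alpha R\gamma^2)d-\alpha\gamma Qd$, whose norm is at least $(1-R^2\gamma^4)\|d\|\ge\|d\|-1/(2k)$. This proves the claim.

Finally, take the unit vector $w$ with $Qw=d/\|d\|$. The point $(0,z^*+w)$ lies in $B$, and $(0,\gamma Qw)$ belongs to its image. Testing with this pair gives $\operatorname{gap}(x)\ge\gamma\|d\|\ge\gamma/2$. □

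### 3.2 Complexity Analysis

We return to $H=\ell^2$ or $\mathbb R^N$, with $n=k+1$. Suppose that an operator $T_{i_1\dots i_t}\in\mathcal M(M,D)$ is given for every tuple of $t$ distinct coordinate indices, $1\le t\le n$. We call this family an *$\eta$-chain* for an oracle if, for all $t\le m\le n$, the operators $T_{i_1\dots i_t}$ and $T_{i_1\dots i_m}$ produce the same answer at every $x$ such that
$$|x_{i_s}|<\eta\qquad(t\le s\le m).$$

The following technical lemma is a form of the usual argument for randomized lower bounds, as in [Nem94] and [WS16].

**Lemma 3.5** *Consider an $\eta$-chain, a method with $k$ calls, and $\theta\in(0,1)$. Assume that either*

*(a) $H=\ell^2$; or*

*(b) $H=\mathbb R^N$, all points of the method have norm at most $L$, and $N\ge n+n^2L^2/(\eta^2\theta)$.*

*Then there is a tuple $(i_1,\dots,i_n)$ such that, on $T_{i_1\dots i_n}$, the output satisfies $|\hat x_{i_n}|<\eta$ with probability at least $1-\theta$.*

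**Proof.** We use the same seed for all runs. Let $w^1$ be the first point of the method. For $2\le t\le n$, let $w^t$ be its $t$-th point when it is run on $T_{i_1\dots i_{t-1}}$. Thus $w^t$ depends only on the seed and on $i_1,\dots,i_{t-1}$. Define the event
$$\Omega:=\{|w^t_{i_s}|<\eta\ \text{ for all }1\le t\le s\le n\}.$$

We claim that on $\Omega$, the first $t$ points of the run on $T_{i_1\dots i_m}$ are $w^1,\dots,w^t$, for every $m\ge\max\{1,t-1\}$. This is clear for $t=1$. Assume it for some $t<n$, and let $m\ge t$. For each $j\le t$, the chain property shows that the answer at $w^j$ is that of $T_{i_1\dots i_j}$. So the first $t$ answers do not depend on $m$, and neither does the next point. For $m=t$ that point is $w^{t+1}$, which proves the claim.

In particular, on $\Omega$ the output for $T_{i_1\dots i_n}$ is $w^n$, and $|w^n_{i_n}|<\eta$. It remains to choose the tuple so that $\mathbb P(\Omega)\ge1-\theta$.

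In case (a), choose $i_1<\dots<i_n$ successively. The coordinates of $w^t$ tend to zero for every seed. Hence, once $i_1,\dots,i_{t-1}$ are fixed, any sufficiently large $i_t$ satisfies
$$\mathbb P\Big(\sup_{i\ge i_t}|w^t_i|\ge\eta\Big)\le\frac\theta n .$$
A union bound finishes this case.

In case (b), choose the tuple uniformly at random, independently of the seed. At most $L^2/\eta^2$ coordinates of $w^t$ have modulus at least $\eta$. Given the seed and $i_1,\dots,i_{t-1}$, each $i_s$ with $s\ge t$ is uniform on $N-t+1$ indices. Therefore
$$\mathbb P(\Omega^c)\le\frac{n^2L^2}{\eta^2(N-n)}\le\theta .$$
By averaging, the same bound holds for some fixed tuple. □

We can now prove the lower bound.

**Theorem 3.6** *Let $k\ge1$ and $\theta\in(0,1)$, and consider a method with $k$ calls to the enlargement oracle. Assume that either*

*(a) $H=\ell^2$; or*

*(b) $H=\mathbb R^N$, the queries and the output have norm at most $\rho D$ for some $\rho\ge1$, and $N\ge200\rho^2k^5/\theta^3$.*

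*Then there is $T\in\mathcal M(M,D)$ for which, with probability at least $1-\theta$, both*
$$\operatorname{gap}(\hat x)\qquad\text{and}\qquad\inf\{\varepsilon+2D\|u\|:\ \varepsilon\ge0,\ u\in T^\varepsilon(\hat x)\}$$
*are at least $(1-\theta)MD/\sqrt{4k+1}$.*

**Proof.** If $\tilde T(x)=MT(\lambda x)$ with $\lambda>0$, then $\tilde T^\varepsilon(x)=MT^{\lambda\varepsilon/M}(\lambda x)$. When the radius of the ball is divided by $\lambda$, both measures of accuracy are multiplied by $M/\lambda$. So we may assume that $M=1$ and $D=\sqrt{4k+1}$.

Put $\eta:=\theta/(2k+1)$. Let $T_{i_1\dots i_t}$ be the operator $T_t$ of § 2.1, built on the coordinates $i_1,\dots,i_t$ in place of $1,\dots,t$. This is well defined, since $\Phi_t$ and $C$ treat all other coordinates alike.

By Proposition 2.4, these operators belong to $\mathcal M(1,D)$. By Theorem 2.3, the enlargements of $T_{i_1\dots i_t}$ and $T_{i_1\dots i_m}$ coincide on the open set $\{x:|x_{i_s}|<\eta,\ t\le s\le m\}$. Their germs therefore coincide there, and the family is an $\eta$-chain.

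In case (b), with $L=\rho D$,
$$n+\frac{n^2L^2}{\eta^2\theta}\le2k+\frac{(2k)^2\rho^2(5k)(3k)^2}{\theta^3}\le N .$$
So Lemma 3.5 applies in both cases, and Proposition 2.4 gives the conclusion. □

Combining the bounds, we obtain our main result.

**Theorem 3.7** *Let $H=\ell^2$ and $k\ge1$. Over the class $\mathcal M(M,D)$,*
$$E_k^{\rm enl}=\frac{MD}{\sqrt{4k+1}}\qquad\text{and}\qquad E_k^{\rm ord}=\frac{MD}{\sqrt{k+1}}.$$
*Both values are attained by deterministic methods. In particular, $E_k^{\rm enl}=E_{4k}^{\rm ord}$.*

**Proof.** The upper bounds are Proposition 3.3 and (11). Since the gap is nonnegative, Theorem 3.6 gives $E_k^{\rm enl}\ge(1-\theta)^2MD/\sqrt{4k+1}$. Letting $\theta\downarrow0$ proves the first formula.

For the second, we adapt the classical example of [NY83] and [DT16]. Normalize $M=1$ and $D=\sqrt n$. For $0<\eta<1/(2n+1)$, let
$$f_{i_1\dots i_t}(x):=\max\Big\{0,\ \max_{s\le t}\,(x_{i_s}+1-2s\eta)\Big\}.$$
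At the point $-\sum_{s\le t}(1-2s\eta)e_{i_s}\in B$ all the pieces are active, so both $0$ and $e_{i_t}$ are subgradients there.

If $s>t$ and $|x_{i_s}|,|x_{i_t}|<\eta$, then piece $s$ lies strictly below piece $t$ at $x$. Hence the subdifferentials of these functions form an $\eta$-chain for the ordinary oracle. For $\partial f_{i_1\dots i_n}$, the inequality $|x_{i_n}|<\eta$ implies $\operatorname{gap}(x)\ge1-(2n+1)\eta$. Apply Lemma 3.5, and let $\eta,\theta\downarrow0$. □

## 4 Concluding Remarks

For bounded operators, the order $k^{-1/2}$ is the limit of what a method based on $T^\varepsilon$ can guarantee independently of the dimension. Exact line searches do not change this order. Indeed, for deterministic methods in $\ell^2$, Theorem 3.6 remains true if each call returns the answers at all points of a compact set chosen by the method. The proof of Lemma 3.5(a) applies unchanged, because coordinates tend to zero uniformly on compact sets.

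Three questions are left open.

- (DAS) uses the enlargements near $x^t$. If the oracle returns only the sets $T^\varepsilon(x)$, $\varepsilon\ge0$, at the query point itself, our results place the optimal bound between $MD/\sqrt{4k+1}$ and $MD/\sqrt{k+1}$. We do not know its exact value.
- In $\mathbb R^N$, our lower bound requires the points of the method to stay in a ball. Its radius is arbitrary and affects only the dimension. We have not removed this restriction.
- Theorem 2.3 concerns the enlargement of Definition 1.1. Smaller enlargements, such as those allowed in [BSS99, § 4], may carry different information.
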